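\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\lH}{\underline{H}}
\newcommand{\uH}{\overline{H}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\ang}[1]{\langle #1 \rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
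\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Equilibrium transport with inertia in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bicausal transport between two uniformly elliptic diffusions when each self of the planner is rewarded for the next increment. This is the continuous-time form of the job market model of Bayraktar and Han, and its extended dynamic programming equation need not be parabolic. We assume bounded data and correlations bounded away from one, and we take cost functions in a Sobolev class. We prove that Markov equilibria exist in every dimension and determine the closure of the set of their cost functions: it consists of all solutions of two explicit differential inequalities. The infimum and supremum of the equilibrium costs satisfy strong duality over the whole horizon, and both are nondecreasing in the strength of inertia. There is either one cost function or a continuum, and we give the exact condition for uniqueness under all running costs. For continuous costs and finitely supported innovations, every value between the two extremes is the limit of uniquely solved discrete-time problems whose costs are perturbed by a vanishing amount.
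\end{abstract}

\section{Introduction}

Bicausal optimal transport (OT) compares two stochastic processes through couplings that use no information about the future \citep{lassalle,backhoff}. When the processes are diffusions, it becomes a control problem for the correlation of the driving noises \citep{bionnadal,cont}. If the planner's preferences change over time, an optimal coupling will later be abandoned. Following \cite{strotz} and \cite{bjork14}, one then looks for an equilibrium among the planner's successive selves.

\cite{BH} introduced such equilibrium transports in discrete time. They proved existence for semi-discrete Markovian marginals and, separately, under strict quasiconvexity. Their main application is a job market. The planner pays for mismatch at all future dates and receives a reward, of strength $\alpha$, when the next matched pair is close to the present one. They calibrate this inertia to data and observe numerically that mismatch grows with $\alpha$. They leave open strong duality over the whole horizon and the convergence of numerical methods.

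We ask what this model predicts when periods are short. Earlier work on continuous-time control suggests that the prediction should be sharp. \cite{harris} obtain a unique equilibrium in a consumption model by shrinking the duration of present bias to zero. \cite{lu} prove global classical well-posedness with a controlled diffusion coefficient when costs depend on the initial time. See \cite{bjork17} and \cite{possamai} for state-dependent costs, and \cite{desmettre} for convergence of Markov equilibria. Multiplicity is known in a deterministic model with infinite horizon \citep{krusell} and for degenerate equations \citep{degenerate}.

These results do not cover the transport model. There, a reward enjoyed only by the current self distorts a control that acts on second derivatives. For two scalar Brownian motions, the expected mismatch $L$ formally solves
\[
\partial_t L+\tfrac12\Delta L+r(L_{xy})L_{xy}+c=0,
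\]
where $r(P)$ is the correlation chosen by a self who faces the mixed derivative $P$. This equation is parabolic only if $P\mapsto Pr(P)$ is $1$-Lipschitz. The bound $|r|<1$ does not ensure this, because the derivative contains the extra term $Pr'(P)$. The equation can therefore run forward in one spatial direction and backward in another.

Our main result, Theorem \ref{thm:main}, describes the equilibria nonetheless. It holds in every dimension, for bounded Borel running costs and uniformly elliptic marginals with bounded Lipschitz coefficients, provided that feasible correlations stay away from one. Markov equilibria with Sobolev cost functions exist. Their cost functions are dense among all functions that satisfy two differential inequalities, given by the upper and lower $1$-Lipschitz envelopes of the Hamiltonian. This has four consequences.
\begin{enumerate}[label={(\arabic*)}]
\item The equilibrium costs at a given state are dense in an interval whose endpoints solve well-posed equations. Both endpoints have dual representations with attainment, and both are nondecreasing in $\alpha$ (Theorem \ref{thm:dual}). For the continuous-time model, this answers the duality question and proves a precise form of the relation between mismatch and inertia.
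\item The cost function is unique for all running costs if and only if the equation is parabolic (Theorem \ref{thm:unique}). If the innovations have finite support and all their couplings are allowed, this happens only when inertia never affects the cost.
\item Suppose all correlations of norm at most $1-\delta$ are feasible and the running cost is continuous. As $\delta\to0$, the infimum of the equilibrium costs tends to the bicausal OT value, for every fixed $\alpha$ (Theorem \ref{thm:folk}).
\item For continuous running costs and finitely supported innovations, every point of the interval is a limit of uniquely solved backward inductions with vanishing perturbations of the cost. For symmetric binary innovations no other limit occurs (Theorem \ref{thm:discrete}).
\end{enumerate}

The proof uses convex integration. Non-uniqueness for forward--backward equations goes back to \cite{hollig}. For equations in divergence form it was developed through differential inclusions by \cite{zhang} and \cite{kimyan}. We use the Baire category method of \cite{dacorogna}, in the form based on points of continuity due to \cite{kirchheim}. That method usually perturbs a regular subsolution inside an open set of constraints. Here the constraints may have empty interior on an unknown measurable set, and second derivatives are only integrable. We therefore add a wave and then solve an auxiliary degenerate parabolic equation, which restores the constraints and keeps the oscillation. The transport structure enters through the fixed marginals: only mixed derivatives appear nonlinearly, which is why the envelopes are Lipschitz envelopes in the nuclear norm.

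Section \ref{sec:model} defines equilibrium transport. Section \ref{sec:set} describes the set of equilibria, and Section \ref{sec:discrete} returns to discrete time. Section \ref{sec:example} solves an example. Proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Notation and function spaces}

Let $z=(x,y)\in\R^{d_1}\times\R^{d_2}=\R^N$ and $Q=(0,T)\times\R^N$. On $\bM=\R^{d_1\times d_2}$ we use the pairing $\ang{r,P}=\tr(r^\top P)$, the operator norm $\|r\|$, and its dual, the nuclear norm $|P|_*$. The median of three numbers is denoted by $\med$.

Fix $p>N+2$. Let $\bW$ be the set of bounded continuous functions on $\overline Q$ that vanish at $t=T$ and belong to $W^{1,2}_p((0,T)\times B_R)$ for every ball $B_R$. We give $\bW$ the topology of locally uniform convergence on $\overline Q$. Relations involving derivatives hold almost everywhere, and the arguments $(t,z)$ are often omitted.

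\subsection{Bicausal transport between diffusions}

Write $b=(b_1(t,x),b_2(t,y))$ and $\sigma=\mathrm{diag}(\sigma_1(t,x),\sigma_2(t,y))$. For $\rho\le1$, let $\cC_\rho(t,z)$ be the set of laws of weak solutions of
\begin{equation}\label{eq:sde}
dZ_s=b(s,Z_s)\,ds+\sigma(s,Z_s)\,dW_s,\qquad Z_t=z,\qquad d[W^1,W^2]_s=r_s\,ds,\quad\|r_s\|\le\rho .
\end{equation}
Here $W=(W^1,W^2)$, and each $W^i$ is a standard Brownian motion in a common filtration. These laws are bicausal couplings of the two marginal diffusions \citep{cont}. For a running cost $c$, put
\[
\cW_\rho(t,z)=\inf_{\cC_\rho(t,z)}\E\int_t^Tc(s,Z_s)\,ds .
\]
We call $\cW_1$ the bicausal OT value. The space-time generator of \eqref{eq:sde} is $\cA u+\ang{r,\sD u}$, where
\[
\cA u=\partial_tu+b\cdot\nabla u+\tfrac12\tr(\sigma\sigma^\top D^2u),\qquad
\sD u=\sigma_1^\top(D_{xy}u)\,\sigma_2 .
\]

\section{Equilibrium transport}\label{sec:model}

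\subsection{Motivation}

Let $\lambda_i$ be a centered law on $\R^{d_i}$ with identity covariance, and let $\Pi(\lambda_1,\lambda_2)$ be the set of couplings. We write $\zeta=(\xi,\eta)$ for a pair of innovations and $r(\gamma)=\int\xi\eta^\top d\gamma$ for the correlation of a coupling. With $h=T/n$ and $t_j=jh$, consider
\[
Z_{j+1}=S_h(t_j,Z_j,\zeta_{j+1}),\qquad S_h(t,z,\zeta)=z+hb(t,z)+\sqrt h\,\sigma(t,z)\zeta .
\]
A bicausal plan chooses the conditional law of $\zeta_{j+1}$ in $\Pi(\lambda_1,\lambda_2)$. The self at date $j$ makes this choice within a feasible set $\Gamma$ and minimizes the conditional expectation of
\[
-\alpha K(t_j,Z_j,\zeta_{j+1})+\sum_{i=j+1}^nc(t_i,Z_i).
\]
For $b=0$ and $K=\exp(-|\sigma\zeta|^2/\tau_0)$, this is the objective in \citet[Section 8]{BH}, with the width of the reward matched to the step size. Exponential discounting can be absorbed in the time dependence of $c$ and $K$.

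Multiply the objective by $h$. Backward induction starts from $L_n=hc(T,\cdot)$ and reads
\begin{equation}\label{eq:backward}
\begin{aligned}
\gamma_j(z)&\in\argmin_{\gamma\in\Gamma}\int\big[-\alpha hK(t_j,z,\zeta)+L_{j+1}(S_h(t_j,z,\zeta))\big]\gamma(d\zeta),\\
L_j(z)&=hc(t_j,z)+\int L_{j+1}(S_h(t_j,z,\zeta))\,\gamma_j(z)(d\zeta).
\end{aligned}
\end{equation}
The reward appears in the first line but not in the second. This is the source of time inconsistency. The function $L_j$ is the expected mismatch.

\begin{assumption}\label{a:main}
\begin{enumerate}[label={(\arabic*)}]
\item The coefficients $b$ and $\sigma$ are bounded and Lipschitz, and $\sigma$ has a bounded inverse.
\item The running cost $c$ is bounded and Borel, $K$ is bounded and continuous, and $\alpha\ge0$.
\item The set $\Gamma\subset\Pi(\lambda_1,\lambda_2)$ is non-empty, convex and weakly closed, and $\bar\rho:=\max_{\gamma\in\Gamma}\|r(\gamma)\|<1$.
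\end{enumerate}
\end{assumption}

One may take $\Gamma=\Pi(\lambda_1,\lambda_2)$ whenever no one-dimensional projection of $\lambda_1$ equals one of $\lambda_2$. Indeed, $\|r(\gamma)\|=1$ forces $e_1\cdot\xi=e_2\cdot\eta$ almost surely for some unit vectors $e_1,e_2$. For Gaussian innovations, condition (3) is a cap on the correlation.

\subsection{Definition of equilibrium transport}

In continuous time we require the first line of \eqref{eq:backward} to hold to first order in $h$. Given $L\in\bW$, let
\[
J_h(t,z;\gamma)=\int\big[-\alpha hK(t,z,\zeta)+L(t+h,S_h(t,z,\zeta))\big]\gamma(d\zeta).
\]

\begin{definition}\label{def:eq}
A Borel map $\gamma^*:Q\to\Gamma$ is a Markov equilibrium transport with cost function $L\in\bW$ if the following hold.
\begin{enumerate}[label={(\arabic*)}]
\item For every $(t,z)$ and every weak solution of \eqref{eq:sde} with $r_s=r(\gamma^*(s,Z_s))$, the process $L(s,Z_s)+\int_t^sc(s',Z_{s'})\,ds'$ is a martingale.
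\item For almost every $(t,z)$, we have $J_h(t,z;\gamma^*(t,z))-\inf_{\gamma\in\Gamma}J_h(t,z;\gamma)=o(h)$ as $h\downarrow0$.
\end{enumerate}
The set of all such cost functions is denoted by $\cE_\alpha$.
\end{definition}

Weak solutions in (1) exist, and each has expected cost $L(t,z)$. Every feasible coupling spends zero time in the exceptional set of (2). The regularity $L\in\bW$ is part of the definition. It replaces the $C^{1,2}$ regularity used in verification theorems.

\subsection{The extended dynamic programming equation}

Put $k(t,z,\gamma)=-\int K(t,z,\zeta)\,\gamma(d\zeta)$ and
\[
\Gamma_\alpha(t,z,P)=\argmin_{\gamma\in\Gamma}\big\{\alpha k(t,z,\gamma)+\ang{r(\gamma),P}\big\}.
\]
This set is compact and convex. Its image under $\gamma\mapsto\ang{r(\gamma),P}$ is therefore an interval $[H^-(t,z,P),H^+(t,z,P)]$. By Berge's theorem, $H^-$ is lower and $H^+$ is upper semicontinuous in $(t,z,P)$. With $H_0(P)=\min_{\gamma\in\Gamma}\ang{r(\gamma),P}$ and $\omega=\alpha(\sup K-\inf K)$, we have
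\begin{equation}\label{eq:bounds}
H_0\le H^-\le H^+\le H_0+\omega .
\end{equation}

\begin{lemma}\label{lem:dp}
Suppose Assumption \ref{a:main} holds. A function $L\in\bW$ belongs to $\cE_\alpha$ if and only if
\begin{equation}\label{eq:dp}
H^-(\sD L)\le-\cA L-c\le H^+(\sD L).
\end{equation}
\end{lemma}

\section{The set of equilibria}\label{sec:set}

\subsection{Existence and characterization}

Define the Lipschitz envelopes
\[
\lH(P)=\min_{P'\in\bM}\big\{H^-(P')+|P-P'|_*\big\},\qquad
\uH(P)=\max_{P'\in\bM}\big\{H^+(P')-|P-P'|_*\big\}.
\]
Since $H_0$ is $\bar\rho$-Lipschitz, \eqref{eq:bounds} shows that only $P'$ with $|P-P'|_*\le\omega/(1-\bar\rho)$ matter. Hence the extrema are attained, $\lH$ is jointly lower semicontinuous, and $\uH$ is jointly upper semicontinuous. Both are $1$-Lipschitz in $P$, and
\[
H_0\le\lH\le H^-\le H^+\le\uH\le H_0+\omega .
\]
Let
\[
\cS_\alpha=\big\{u\in\bW:\ \lH(\sD u)\le-\cA u-c\le\uH(\sD u)\big\}.
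\]

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{a:main} holds. Then $\cS_\alpha$ is non-empty, compact and path connected. Moreover, $\cE_\alpha\subset\cS_\alpha$, and $\cE_\alpha$ contains a dense $G_\delta$ subset of $\cS_\alpha$. In particular, Markov equilibrium transports exist,
\[
\overline{\cE_\alpha}=\cS_\alpha,
\]
and $\cE_\alpha$ is either a singleton or has the cardinality of the continuum.
\end{theorem}

The mechanism is as follows. Later selves may use different couplings on alternating thin layers of the state space. The resulting ripples in $L$ are small, but their second derivatives are not. They make it optimal for earlier selves to alternate as well.

For scalar marginals the theorem also identifies couplings.

\begin{corollary}\label{cor:laws}
Suppose Assumption \ref{a:main} holds, $d_1=d_2=1$, and $c$ is continuous. Let $\hat r:\overline Q\to[-\bar\rho,\bar\rho]$ be continuous, and let $u\in\bW$ solve $\cA u+\hat r\,\sD u+c=0$ with $\sD u\ne0$ almost everywhere. There is a sequence of Markov equilibrium transports whose laws converge weakly, from every initial point, to the coupling with correlation $\hat r$ if and only if
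\[
\lH(\sD u)\le\hat r\,\sD u\le\uH(\sD u).
\]
\end{corollary}

\subsection{Duality, mismatch and uniqueness}

\begin{theorem}\label{thm:dual}
Suppose Assumption \ref{a:main} holds. The equations
\[
\cA\lV_\alpha+\lH(\sD\lV_\alpha)+c=0,\qquad\cA\uV_\alpha+\uH(\sD\uV_\alpha)+c=0
\]
have unique solutions in $\bW$. For every $(t,z)\in\overline Q$:
\begin{enumerate}[label={(\alph*)}]
\item the set $\{L(t,z):L\in\cE_\alpha\}$ is a dense subset of $[\lV_\alpha(t,z),\uV_\alpha(t,z)]$;
\item strong duality holds in the form
\begin{align*}
\inf_{L\in\cE_\alpha}L(t,z)&=\max\big\{\phi(t,z):\phi\in\bW,\ \cA\phi+\lH(\sD\phi)+c\ge0\big\},\\
\sup_{L\in\cE_\alpha}L(t,z)&=\min\big\{\phi(t,z):\phi\in\bW,\ \cA\phi+\uH(\sD\phi)+c\le0\big\};
\end{align*}
\item $\lV_\alpha(t,z)$ and $\uV_\alpha(t,z)$ are nondecreasing in $\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unique}
Suppose Assumption \ref{a:main} holds, and fix all data except $c$. The following are equivalent:
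\begin{enumerate}[label={(\alph*)}]
\item $\cE_\alpha$ is a singleton for every bounded Borel $c$;
\item $\cE_\alpha$ is a singleton for every $c\in C_c^\infty(Q)$;
\item for almost every $(t,z)$, the functions $H^\pm(t,z,\cdot)$ coincide and are $1$-Lipschitz for $|\cdot|_*$.
\end{enumerate}
If $\lambda_1,\lambda_2$ have finite support and $\Gamma=\Pi(\lambda_1,\lambda_2)$, they are also equivalent to $H^\pm(t,z,\cdot)=H_0$ for almost every $(t,z)$.
\end{theorem}

In the last case, therefore, any reward that can affect mismatch produces a continuum of equilibrium cost functions for some smooth running cost. This occurs on a finite horizon and with uniformly elliptic noise.

\subsection{Comparison with pre-commitment}

When almost perfect correlation is feasible, some equilibria nearly remove the effect of inertia.

\begin{theorem}\label{thm:folk}
Suppose Assumption \ref{a:main} holds and $\{r(\gamma):\gamma\in\Gamma\}=\{r:\|r\|\le1-\delta\}$ for some $\delta\in(0,1)$. Then
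\[
\cW_1\le\inf_{L\in\cE_\alpha}L\le\cW_{1-\sqrt\delta}+\frac{2\omega T}{\log(1/\delta)} .
\]
If $c$ is continuous, the right-hand side converges pointwise to $\cW_1$ as $\delta\downarrow0$, with $\alpha$ and $K$ fixed.
\end{theorem}

The hypothesis holds for Gaussian innovations with $\Gamma=\{\gamma:\|r(\gamma)\|\le1-\delta\}$. The equilibria involved are Markov, so they do not rely on punishing past deviations.

\section{The discrete case}\label{sec:discrete}

We now show that this multiplicity is visible in the recursion \eqref{eq:backward}. Fix an initial state $z_0$ and suppose that $\lambda_1,\lambda_2$ have finite support. The $n$-period model has finitely many reachable nodes $(t_j,z)$. A sequence of running costs $c_n$ on these nodes is a \emph{negligible perturbation} of $c$ if, for every $\rho<1$,
\begin{equation}\label{eq:negl}
\lim_{n\to\infty}\ \sup_{\cC^n_\rho}\ \E\sum_{j=0}^nh\,|c_n-c|(t_j,Z_j)=0 .
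\end{equation}
Here $\cC^n_\rho$ is the set of bicausal plans whose conditional correlations have norm at most $\rho$. Such a perturbation changes the cost of every feasible plan, and hence the pre-committed optimum, by $o(1)$.

\begin{theorem}\label{thm:discrete}
Suppose Assumption \ref{a:main} holds, $c$ is continuous, and $\lambda_1,\lambda_2$ have finite support. Let $I=[\lV_\alpha(0,z_0),\uV_\alpha(0,z_0)]$.
\begin{enumerate}[label={(\alph*)}]
\item For every $v\in I$ there is a negligible perturbation $c_n$ such that \eqref{eq:backward}, with cost $c_n$, has a unique minimizer at every node and $L_0(z_0)\to v$.
\item Suppose that $d_1=d_2=1$ and both innovations are uniform on $\{-1,1\}$. For every negligible perturbation and every choice of minimizers, all limit points of $L_0(z_0)$ lie in $I$.
\end{enumerate}
\end{theorem}

Thus backward induction has no limit that is stable under negligible perturbations unless $I$ is a point. We do not claim (b) for other innovations, and we do not determine the limit of the unperturbed recursion.

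\section{An illustrative example}\label{sec:example}

Let the marginals be scalar Brownian motions, with $c=(x-y)^2$ and $K=e^{-\xi^2-\eta^2}$. Take
\[
\lambda_1=\tfrac15\delta_2+\tfrac45\delta_{-1/2},\qquad
\lambda_2=\tfrac1{10}\delta_{-3}+\tfrac9{10}\delta_{1/3},\qquad\Gamma=\Pi(\lambda_1,\lambda_2).
\]
A coupling is determined by its correlation $r\in[-2/3,1/6]$. Up to a constant, $k=\kappa r$ with $\kappa=\frac3{25}(e^{-1/4}-e^{-4})(e^{-1/9}-e^{-9})>0$. Inertia favors making the two large moves at the same date, although they point in opposite directions. Put $a=\alpha\kappa$ and assume $T\ge a$.

The cost is unbounded, so we seek $L=(T-t)(x-y)^2+w$ with $w\in\bW$. Then $w$ satisfies \eqref{eq:dp} with running cost $2(T-t)$ and Hamiltonians $H^\pm(P-2(T-t))$. By Remark \ref{rem:general}, Theorems \ref{thm:main} and \ref{thm:dual}(a) apply to $w$.

A self who faces $P=-s\le0$ chooses $r=-2/3$ if $s<a$ and $r=1/6$ if $s>a$. Hence
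\[
s+\lH(-s)=\tfrac56\min\{2s,\max(s,a)\},\qquad s+\uH(-s)=\tfrac56\max\{s,2\min(s,a)\}.
\]
The extremal $w$ depend on time only. They are obtained by integrating these expressions along $s=2(T-t)$. For an initial state with $x=y$ we obtain the following costs.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Optimum without inertia & $\frac56T^2$\\
Infimum over equilibria & $\frac56T^2+\frac5{48}a^2$\\
Equilibrium whose coupling depends on time only & $\frac56T^2+\frac5{24}a^2$\\
Supremum over equilibria & $\frac56T^2+\frac5{12}a^2$\\
\hline
\end{tabular}
\end{center}
The excess mismatch ranges from one half to twice the value found by a quadratic ansatz. Without a rule for selecting an equilibrium, observing this excess determines $\alpha$ only within a factor of two.

\appendix

\section{Proofs of results}\label{sec:proofs}

Assumption \ref{a:main} is in force throughout. Lipschitz constants on $\bM$ refer to $|\cdot|_*$.

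\subsection{Auxiliary results}

We use the following known facts. In each of them $\rho<1$.
\begin{enumerate}[label={(F\arabic*)}]
\item Equation \eqref{eq:sde} has a weak solution for each Borel feedback $r$ with $\|r\|\le\rho$. Under every law in $\cC_\rho(t,z)$, It\^o's formula holds for functions in $W^{1,2}_p$ up to the exit time from a bounded cylinder, and
\[
\E\int_t^T|f(s,Z_s)|\,ds\le C_\rho\|f\|_{L^{N+1}(Q)} .
\]
The constant depends only on $\rho,N,T$ and the bounds on $b,\sigma,\sigma^{-1}$ \citep[Chapter 2]{krylov80}.

\item If $u\in W^{1,2}_p((0,T)\times B_2(z))$ vanishes at $T$ and $|u|+|\cA u+H_0(\sD u)|\le M$, then its norm in $W^{1,2}_p((0,T)\times B_1(z))$ is at most $CM$, with $C$ independent of $z$. This is \citet[Lemma 3.4]{krylov17}, applied to $-u$ extended by zero after $T$. The principal part is then a convex, uniformly elliptic Bellman operator with uniformly continuous coefficients.

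\item If $G(t,z,P)$ is Borel and $\rho$-Lipschitz in $P$, and $G-H_0$ is bounded, then $\cA u+G(\sD u)=0$ has a solution in $W^{1,2}_p((0,T)\times B_R)$ with zero terminal and lateral data. This is \citet[Theorem 1.9]{krylov17}, again applied to $-u$. No convexity of $G$ is required.

\item Every $u\in\bW$ has, at almost every point, a Taylor expansion of first order in $t$ and second order in $z$, with remainder $o(|t'-t|+|z'-z|^2)$. Its coefficients are the weak derivatives; see \cite{cks}.

\item The set $\cC_\rho(t,z)$ is weakly compact. For finitely supported innovations, the interpolated chains under plans in $\cC^n_\rho$ are tight as $n\to\infty$, and their limits lie in $\cC_\rho(0,z_0)$. These are the usual limit theorems for martingales and stochastic equations \citep{sv,kurtz}. The constraint passes to the limit because it says that the predictable covariation of the two noises is $\rho$-Lipschitz in operator norm.

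\item A Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector \citep[Theorem 18.18]{kechris}.
\end{enumerate}

\begin{lemma}\label{lem:lebesgue}
Let $\rho<1$ and $g\in L^{N+1}_{\rm loc}(Q)$. For almost every $(t,z)$ with $g(t,z)>0$ there is $\varepsilon>0$ such that
\[
\inf_{\cC_\rho(t,z)}\E\int_t^\tau g(s,Z_s)\,ds>0,
\]
where $\tau$ is the exit time of $(s,Z_s)$ from $[t,t+\varepsilon^2)\times B_\varepsilon(z)\subset Q$.
\end{lemma}

\begin{proof}
Doob's inequality gives $\E(\tau-t)\ge\varepsilon^2/C$ for $\varepsilon\le1$. By (F1) and parabolic scaling, $\E\int_t^\tau|g-g(t,z)|\,ds$ is at most $C\varepsilon^2$ times the $L^{N+1}$ mean of $|g-g(t,z)|$ over the cylinder. Both bounds are uniform over $\cC_\rho(t,z)$. By Lebesgue's differentiation theorem for parabolic cylinders, the mean tends to zero at almost every point.
\end{proof}

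\begin{proof}[Proof of Lemma \ref{lem:dp}]
Let $\gamma^*$ be Borel and put $g=\cA L+\ang{r(\gamma^*),\sD L}+c$. If $g=0$, It\^o's formula shows that the process in Definition \ref{def:eq}(1) is a bounded local martingale. Conversely, that condition gives $\E\int_t^\tau g\,ds=0$ for all the exit times above. Lemma \ref{lem:lebesgue}, applied to $\pm g$, yields $g=0$.

At a point where (F4) holds,
\[
L(t+h,S_h)=L+\sqrt h\,\nabla L\cdot\sigma\zeta+h\big(\partial_tL+b\cdot\nabla L+\tfrac12\zeta^\top\sigma^\top D^2L\,\sigma\zeta\big)+h(1+|\zeta|^2)R_h(\zeta).
\]
Here $R_h\to0$ locally uniformly in $\zeta$, and $R_h$ is uniformly bounded because $L$ is bounded. The marginals of $\zeta$ are fixed, so $|\zeta|^2$ is uniformly integrable over $\Gamma$. Therefore
\[
h^{-1}\big(J_h(t,z;\gamma)-L(t,z)\big)\longrightarrow\cA L+\alpha k(\gamma)+\ang{r(\gamma),\sD L}
\]
uniformly in $\gamma\in\Gamma$. Thus Definition \ref{def:eq} is equivalent to
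\[
\gamma^*\in\Gamma_\alpha(\sD L)\quad\text{and}\quad\ang{r(\gamma^*),\sD L}=-\cA L-c\qquad\text{a.e.}
\]
These conditions imply \eqref{eq:dp}. If \eqref{eq:dp} holds, they define a Borel set of triples $(t,z,\gamma)$ whose sections are compact and almost all non-empty. Then (F6) provides $\gamma^*$.
\end{proof}

\subsection{Degenerate parabolic equations}

Call a Borel function $G:Q\times\bM\to\R$ \emph{admissible} if it is $1$-Lipschitz in $P$ and $M_G:=\sup|G-H_0|<\infty$. For $\delta\in(0,1)$, put $\rho_\delta=1-\delta(1-\bar\rho)$. The function $(1-\delta)G+\delta H_0$ is $\rho_\delta$-Lipschitz and lies within $\delta M_G$ of $G$. Hence
\begin{equation}\label{eq:almost}
|G(P)-G(P')|\le\rho_\delta|P-P'|_*+2\delta M_G .
\end{equation}
This lets us use (F1) although the equation for $G$ may degenerate. Let $U(P)$ be the partial isometry in the polar decomposition of $P$. It is Borel, $\|U(P)\|\le1$, and $\ang{U(P),P}=|P|_*$.

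\begin{lemma}\label{lem:parabolic}
Let $G$ be admissible.
\begin{enumerate}[label={(\alph*)}]
\item Suppose $u,v\in\bW$ and $\cA u+G(\sD u)\ge\cA v+G(\sD v)-f$ with $f\ge0$. Then $u-v\le T\|f\|_\infty$. Moreover, for all $\delta\in(0,1)$,
\[
u-v\le2\delta M_GT+C_{\rho_\delta}\|f\|_{L^{N+1}(Q)} .
\]
\item Suppose $u_m\in W^{1,2}_p((0,T)\times B_m)$ converge locally uniformly to $u\in\bW$, and $\cA u_m+G(\sD u_m)\ge-\varepsilon_m$ with $\varepsilon_m\to0$. Then $\cA u+G(\sD u)\ge0$. The analogous statement holds for upper bounds.
\item The equation $\cA u+G(\sD u)=0$ has a unique solution $V[G]\in\bW$. The map $G\mapsto V[G]$ is order preserving and $T$-Lipschitz in the supremum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w=u-v$ and $r=\rho_\delta U(\sD w)$. By \eqref{eq:almost},
\[
\cA w+\ang{r,\sD w}\ge-f-2\delta M_G .
\]
Apply It\^o's formula along a weak solution with feedback $r$, and remove the localization using the boundedness of $w$. This gives $w(t,z)\le2\delta M_GT+\E\int_t^Tf\,ds$. The second bound follows from (F1), and the first follows by letting $\delta\downarrow0$.

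(b) Fix $\delta$ and put $g=-\cA u-G(\sD u)-2\delta M_G-\delta$. For large $m$, the same linearization gives $\cA(u_m-u)+\ang{r_m,\sD(u_m-u)}\ge g$ with $\|r_m\|\le\rho_\delta$. Fix a cylinder as in Lemma \ref{lem:lebesgue}. Under the feedback $r_m$, It\^o's formula bounds $\E\int_t^\tau g\,ds$ by twice the supremum of $|u_m-u|$ on the cylinder. This tends to zero, so Lemma \ref{lem:lebesgue} implies $g\le0$. Let $\delta\downarrow0$. For upper bounds, use $u-u_m$.

(c) By (F3), there is a solution $u_m$ on $(0,T)\times B_m$ for the Hamiltonian $(1-1/m)G+H_0/m$. It satisfies $|\cA u_m+H_0(\sD u_m)|\le M_G$. We can write $H_0(\sD u_m)=\ang{r,\sD u_m}$ with $r$ Borel and $\|r\|\le\bar\rho$, so It\^o's formula gives $|u_m|\le M_GT$. By (F2) and compact embedding, a subsequence converges locally uniformly to an element of $\bW$. It solves the equation by (b). The other claims follow from (a).
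\end{proof}

\subsection{The set of equilibria}

For fixed $(t,z)$, call a pair $(P,q)$ \emph{feasible} if $\lH(P)\le q\le\uH(P)$. Call it \emph{extreme} if
\[
q=\lH(P)=H^-(P)\qquad\text{or}\qquad q=\uH(P)=H^+(P).
\]

\begin{lemma}\label{lem:segment}
If $(P,q)$ is feasible and not extreme, then $\lH(P)<\uH(P)$. Moreover, there are unit vectors $e_i\in\R^{d_i}$ such that $(P+s\,e_1e_2^\top,\,q+s)$ is feasible for all small $|s|$.
\end{lemma}

\begin{proof}
If $\lH(P)=\uH(P)$, all four Hamiltonians agree at $P$ and the pair is extreme. This proves the first claim. If $\lH(P)<q<\uH(P)$, any unit vectors will do.

Suppose $q=\uH(P)>H^+(P)$. Then $q=H^+(P')-|P'-P|_*$ for some $P'\ne P$. Let $s_1e_1e_2^\top$ be the leading term of the singular value decomposition of $P'-P$. For every $s\le s_1$,
\[
|P'-P-s\,e_1e_2^\top|_*=|P'-P|_*-s,\qquad\text{so}\qquad\uH(P+s\,e_1e_2^\top)\ge q+s .
\]
The lower constraint is strict at $s=0$ and therefore persists for small $|s|$.

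Finally, suppose $q=\lH(P)<H^-(P)$. Take a minimizer $P'\ne P$ and the leading term $s_1e_1e_2^\top$ of $P-P'$. Then $\lH(P+s\,e_1e_2^\top)\le q+s$ for $s\ge-s_1$, and the upper constraint is strict at $s=0$.
\end{proof}

The next lemma realizes these directions by plane waves.

\begin{lemma}\label{lem:wave}
Let $E\subset Q$ be compact, and let $e_1,e_2$ be Borel fields of unit vectors on $E$. There are $\phi_m\in C_c^\infty(Q)$ and Borel functions $\chi_m:Q\to[-1,1]$ vanishing outside $E$ such that $\|\phi_m\|_\infty\to0$, $\int\chi_m^\pm\to|E|/\pi$, and
\[
\sD\phi_m-\chi_me_1e_2^\top\to0,\qquad\cA\phi_m+\chi_m\to0\qquad\text{in }L^{N+1}(Q).
\]
\end{lemma}

\begin{proof}
Let $l=(l',l'')\in\R^N$, $\vartheta\in C_c^\infty(Q)$ and $f=\nu^{-2}\vartheta\sin(\nu\,l\cdot z)$. As $\nu\to\infty$,
\begin{align*}
-\cA f&=\tfrac12|\sigma^\top l|^2\,\vartheta\sin(\nu\,l\cdot z)+O(1/\nu),\\
\sD f&=-(\sigma_1^\top l')(\sigma_2^\top l'')^\top\,\vartheta\sin(\nu\,l\cdot z)+O(1/\nu).
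\end{align*}
The two coefficients equal $1$ and $e_1e_2^\top$ when $l$ is the value of the field $\ell=(\sigma_1^{-\top}e_1,-\sigma_2^{-\top}e_2)$. This field is bounded and bounded away from zero.

Choose finitely many disjoint compact sets $E_i\subset E$ and values $l_i$ of $\ell$ such that $|E\setminus\bigcup_iE_i|<1/m$ and $|\ell-l_i|<1/m$ on $E_i$. Choose cutoffs $0\le\vartheta_i\le1$ with disjoint supports, equal to one on $E_i$, such that $\sum_i|\mathrm{supp}\,\vartheta_i\setminus E_i|<1/m$. Set
\[
\phi_m=\nu^{-2}\sum_i\vartheta_i\sin(\nu\,l_i\cdot z),\qquad\chi_m=\sum_i\mathbf 1_{E_i}\sin(\nu\,l_i\cdot z).
\]
Apart from the terms $O(1/\nu)$, the errors are $O(1/m)$ on $\bigcup_iE_i$, uniformly bounded on a set of measure less than $1/m$, and zero elsewhere. Also, $\int\chi_m^\pm\to|\bigcup_iE_i|/\pi$ as $\nu\to\infty$. It remains to take $\nu$ large for each $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
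{\bf Compactness and connectedness.} The set $\cS_\alpha$ contains $V[c+\uH]$. Its elements satisfy $|\cA u+H_0(\sD u)|\le M:=\|c\|_\infty+\omega$, and hence $|u|\le MT$. By (F2), every sequence in $\cS_\alpha$ has a subsequence converging in $\bW$. The limit lies in $\cS_\alpha$ by Lemma \ref{lem:parabolic}(b). Thus $\cS_\alpha$ is a compact metrizable space.

For $u\in\cS_\alpha$, let $q=-\cA u-c$ and $G=c+\med\{\lH,q,\uH\}$. Then $G$ is admissible and $u=V[G]$. The path $\theta\mapsto V[(1-\theta)G+\theta(c+\uH)]$ joins $u$ to $V[c+\uH]$ within $\cS_\alpha$.

{\bf Points of continuity.} Consider the map $\Lambda u=(\sD u,\cA u)$ from $\cS_\alpha$ to $L^1_{\rm loc}(Q)$. It is the pointwise limit of the continuous maps obtained by mollifying $u$ first. By Baire's theorem, its points of continuity form a dense $G_\delta$ set \citep[Theorem 24.14]{kechris}. Let $u$ be such a point, and put $P=\sD u$ and $q=-\cA u-c$. We claim that
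\begin{equation}\label{eq:extreme}
(P,q)\text{ is extreme almost everywhere.}
\end{equation}

Suppose not. By Lemma \ref{lem:segment} and (F6), there are $\beta>0$, a compact set $E\subset Q$ of positive measure, and Borel unit fields $e_1,e_2$ on $E$ with two properties. First, $(P+s\,e_1e_2^\top,q+s)$ is feasible on $E$ for $|s|\le\beta$. Second, either $\uH(P)-q\ge\beta$ throughout $E$, or $q-\lH(P)\ge\beta$ throughout $E$. Take $\phi_m,\chi_m$ from Lemma \ref{lem:wave} and define
\[
G_m(t,z,P')=c+\med\big\{\lH(t,z,P'),\ q+\beta\chi_m,\ \uH(t,z,P')\big\},\qquad u_m=V[G_m].
\]
The functions $G_m$ are admissible with $M_{G_m}\le M$, and $u_m\in\cS_\alpha$. Feasibility gives
\[
G_m(P+\beta\chi_me_1e_2^\top)=c+q+\beta\chi_m\qquad\text{a.e. in }Q.
\]
Therefore $w_m=u+\beta\phi_m$ satisfies
\[
|\cA w_m+G_m(\sD w_m)|\le\beta|\cA\phi_m+\chi_m|+\beta|\sD\phi_m-\chi_me_1e_2^\top|_*\longrightarrow0\quad\text{in }L^{N+1}(Q).
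\]
Lemma \ref{lem:parabolic}(a), applied in both directions, gives $\limsup_m\|u_m-w_m\|_\infty\le2\delta MT$ for every $\delta$. Hence $u_m\to u$ uniformly.

Since $\Lambda$ is continuous at $u$, we have $\sD u_m\to P$ and $G_m(\sD u_m)=-\cA u_m\to c+q$ in $L^1(E)$. The $G_m$ are $1$-Lipschitz, so $G_m(P)\to c+q$ in $L^1(E)$. On the other hand, the second property of $E$ gives
\[
|G_m(P)-c-q|\ge\beta\chi_m^+\ \text{ on }E\qquad\text{or}\qquad|G_m(P)-c-q|\ge\beta\chi_m^-\ \text{ on }E .
\]
This contradicts $\int\chi_m^\pm\to|E|/\pi>0$ and proves \eqref{eq:extreme}.

{\bf Conclusion.} Property \eqref{eq:extreme} implies \eqref{eq:dp}. By Lemma \ref{lem:dp}, every point of continuity belongs to $\cE_\alpha$, and $\cE_\alpha\subset\cS_\alpha$. If the connected space $\cS_\alpha$ is not a singleton, it has no isolated points. Every dense $G_\delta$ subset then has the cardinality of the continuum.
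\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:laws}]
The displayed inequalities say that $u\in\cS_\alpha$. If the laws converge from every initial point, the cost functions converge pointwise to $u$. Compactness of $\cS_\alpha$ then gives $u\in\cS_\alpha$.

Conversely, let $u\in\cS_\alpha$ and choose $L_m\in\cE_\alpha$ with $L_m\to u$. Fix $(t,z)$. By (F5), the corresponding laws are relatively compact, with limits in $\cC_{\bar\rho}(t,z)$. The $L_m$ are uniformly bounded, so $u(s,Z_s)+\int_t^sc\,ds'$ is a martingale in the canonical filtration under any limit. Let $r_s$ be the correlation of this limit, which is determined by the quadratic variation of $Z$. It\^o's formula gives $(r_s-\hat r(s,Z_s))\,\sD u(s,Z_s)=0$ almost everywhere. By (F1), $r_s=\hat r(s,Z_s)$. The martingale problem with these continuous, uniformly elliptic coefficients has a unique solution \citep[Chapter 7]{sv}, so the whole sequence converges.
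\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Set $\lV_\alpha=V[c+\lH]$ and $\uV_\alpha=V[c+\uH]$. By Lemma \ref{lem:parabolic}(a), these are the least and greatest elements of $\cS_\alpha$. Evaluation at $(t,z)$ maps the connected set $\cS_\alpha$ onto the interval in (a), so (a) follows from Theorem \ref{thm:main}. The same comparison shows that the dual problems in (b) are solved by $\lV_\alpha$ and $\uV_\alpha$.

For (c), let $0\le\alpha<\alpha'$, $\gamma\in\Gamma_\alpha(P)$ and $\gamma'\in\Gamma_{\alpha'}(P)$. Adding the two optimality inequalities gives $k(\gamma')\le k(\gamma)$. Optimality of $\gamma$ then yields
\[
\ang{r(\gamma),P}\le\ang{r(\gamma'),P}+\alpha\big(k(\gamma')-k(\gamma)\big)\le\ang{r(\gamma'),P}.
\]
Thus $H^\pm$, and with them $\lH$ and $\uH$, are nondecreasing in $\alpha$. Apply Lemma \ref{lem:parabolic}(c).
\end{proof}

\begin{remark}\label{rem:general}
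As statements about the solutions of \eqref{eq:dp}, Theorems \ref{thm:main} and \ref{thm:dual}(a) use only three properties: $H^-\le H^+$, the semicontinuity of $H^\pm$, and the boundedness of $H^\pm-H_0$. These survive a bounded continuous shift of $P$. The proof of Lemma \ref{lem:dp} also applies when the polynomial of Section \ref{sec:example} is added to $L$, since the Brownian marginals have all moments and the innovations there are bounded.
\end{remark}

The next two proofs use, for fixed $(t,z,P)$, the function
\[
\Psi(\theta)=\min_{\gamma\in\Gamma}\big\{\alpha k(\gamma)+\theta\big(\ang{r(\gamma),P}-H_0(P)\big)\big\},\qquad\theta>0 .
\]
It is concave and nondecreasing, and its oscillation is at most $\omega$. By the envelope theorem, its right and left derivatives are
\begin{equation}\label{eq:psi}
\Psi'(\theta+)=\frac{H^-(\theta P)-H_0(\theta P)}{\theta},\qquad
\Psi'(\theta-)=\frac{H^+(\theta P)-H_0(\theta P)}{\theta}.
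\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Condition (c) says that $\lH(t,z,\cdot)=\uH(t,z,\cdot)$ for almost every $(t,z)$. It implies (a) by Theorem \ref{thm:dual}, and (a) implies (b).

Suppose (c) fails. By continuity in $P$, there are $P_0$ and $\varepsilon>0$ such that $\uH(P_0)-\lH(P_0)\ge3\varepsilon$ on a set of positive measure. Choose $v\in C_c^\infty(Q)$ with $|\sD v-P_0|_*<\varepsilon$ near a density point of this set, and put $c=-\cA v-\uH(\sD v)$. Since $|H^+(P)|\le|P|_*$, we have $\uH(0)=0$. So $c$ is bounded with compact support. For this cost $\uV_\alpha=v$, whereas $v$ does not solve the equation for $\lV_\alpha$. Hence $\lV_\alpha\ne\uV_\alpha$. Mollifications of $c$ converge in $L^{N+1}(Q)$, and the corresponding extremal solutions converge uniformly by Lemma \ref{lem:parabolic}(a). Thus (b) fails.

Finally, let $\Gamma$ be a polytope, so that $\Psi$ is piecewise affine. If $H^-=H^+$, then $\Psi$ has no kink by \eqref{eq:psi}. Being bounded, it is constant, and $H^\pm=H_0$. The converse holds because $H_0$ is $\bar\rho$-Lipschitz.
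\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
The lower bound holds because each equilibrium defines a coupling. For the upper bound, note that $H_0(P)=-(1-\delta)|P|_*$, and let $\varepsilon=2\omega/\log(1/\delta)$. Integrating \eqref{eq:psi} over $[1,\delta^{-1/2}]$ shows that some $\theta$ in this interval satisfies $H^-(\theta P)\le H_0(\theta P)+\varepsilon$. Therefore
\[
\lH(P)\le H^-(\theta P)+(\theta-1)|P|_*\le-(1-\delta\theta)|P|_*+\varepsilon\le-(1-\sqrt\delta)|P|_*+\varepsilon .
\]
It follows that $\cA\lV_\alpha+\ang{r,\sD\lV_\alpha}+c+\varepsilon\ge0$ whenever $\|r\|\le1-\sqrt\delta$. It\^o's formula gives $\lV_\alpha\le\cW_{1-\sqrt\delta}+\varepsilon T$, and Theorem \ref{thm:dual}(a) proves the bound.

Given a coupling in $\cC_1(t,z)$, replace $W^2$ by $\rho W^2+\sqrt{1-\rho^2}\,W^3$, where $W^3$ is an independent Brownian motion. The new coupling lies in $\cC_\rho(t,z)$. Since the coefficients are Lipschitz, its paths converge in probability to the original ones as $\rho\uparrow1$. For bounded continuous $c$, this gives $\cW_\rho\to\cW_1$.
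\end{proof}

\subsection{The discrete case}

For $\rho<1$, write $[f]_\rho=\sup_{\cC_\rho(0,z_0)}\E\int_0^T|f(t,Z_t)|\,dt$.

\begin{lemma}\label{lem:seminorm}
\begin{enumerate}[label={(\alph*)}]
\item Suppose the norms $\|f_m\|_{L^p((0,T)\times B_1(z))}$ are bounded uniformly in $m$ and $z$, and tend to zero for each $z$. Then $[f_m]_\rho\to0$.
\item Let the innovations have finite support, and let $g\ge0$ be bounded and Borel. Let $g_n$ be uniformly bounded functions on the nodes with $j<n$, such that $\limsup_ng_n(t_{j_n},z_n)\le g(t,z)$ whenever $(t_{j_n},z_n)\to(t,z)$, also along subsequences. Then
\[
\limsup_n\ \sup_{\cC^n_\rho}\ \E\sum_{j<n}hg_n(t_j,Z_j)\le[g]_\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By H\"older's inequality and (F1), for a unit ball $B$,
\[
\E\int_0^T|f|\mathbf 1_B(Z_t)\,dt\le C\|f\|_{L^p((0,T)\times B)}\,\mathbb P(Z\text{ visits }B)^{1-(N+1)/p}.
\]
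The probability has Gaussian decay in the distance from $z_0$ to $B$, uniformly over couplings. Sum over a lattice of balls covering $\R^N$ and use dominated convergence.

(b) Take almost optimal plans and a weakly convergent subsequence given by (F5). Apply Skorokhod's representation and Fatou's lemma.
\end{proof}

For $u\in\cS_\alpha$, extend $u$ by zero after $T$ and mollify it with a kernel that uses only later times. The mollifications are smooth with bounded derivatives and vanish at $T$. They converge to $u$ in $W^{1,2}_p((0,T)\times B_1(z))$ for each $z$, with bounds uniform in $z$ by (F2). For any such smooth function $\phi$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\int\phi(t+h,S_h(t,z,\zeta))\,\gamma(d\zeta)=\phi(t,z)+h\big(\cA\phi+\ang{r(\gamma),\sD\phi}\big)(t,z)+O(h^{3/2}),
\end{equation}
uniformly in $(t,z)$ and $\gamma\in\Pi(\lambda_1,\lambda_2)$.

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
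(a) Fix $\varepsilon>0$. By the proofs of Theorems \ref{thm:main} and \ref{thm:dual}, there is $u\in\cS_\alpha$ satisfying \eqref{eq:extreme} with $|u(0,z_0)-v|<\varepsilon$. Let $P=\sD u$ and $q=-\cA u-c$. For $\phi\in\bW$, define
\[
g^\phi=\max\big\{\cA\phi+H^+(\sD\phi)+c,\ -\cA\phi-H^-(\sD\phi)-c\big\}.
\]
This is the largest value of $|\cA\phi+\ang{r(\gamma),\sD\phi}+c|$ over $\gamma\in\Gamma_\alpha(\sD\phi)$. It is upper semicontinuous as a function of $(\cA\phi,\sD\phi)$. By \eqref{eq:bounds},
\begin{equation}\label{eq:dom}
g^\phi\le\omega+|\cA(\phi-u)|+|\sD(\phi-u)|_* .
\end{equation}

{\bf Breaking ties.} Let $\iota=1$ where $q=H^-(P)$, and $\iota=-1$ elsewhere. By \eqref{eq:extreme}, $\iota q$ is the minimum of $\ang{r(\gamma),\iota P}$ over $\Gamma_\alpha(P)$. Let $\psi\in C_c^\infty(Q)$. As $\theta\downarrow0$, every limit point of elements of $\Gamma_\alpha(P+\theta\sD\psi)$ lies in $\Gamma_\alpha(P)$. Adding the two optimality inequalities shows that it minimizes $\ang{r(\gamma),\sD\psi}$ over that set. Consequently,
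\[
\limsup_{\theta\downarrow0}g^{u+\theta\psi}\le2|\sD\psi-\iota P|_*\qquad\text{a.e.}
\]
There are $\psi_m\in C_c^\infty(Q)$ with $\sD\psi_m\to\iota P$ in measure on bounded sets. To construct them, approximate $\iota\,\sigma_1^{-\top}P\sigma_2^{-1}$ in measure by constants $A_i$ on finitely many disjoint cubes. Then take $\sum_i\vartheta_i\,x^\top A_iy$, where $\vartheta_i$ is supported in the $i$th cube and equals one on most of it.

For each $m$, choose first a small $\theta_m$ and then a sufficiently fine mollification $u^m$ of $u$. We can arrange that $\|\theta_m\psi_m\|_{C^2}\to0$ and that $\phi_m=u^m+\theta_m\psi_m$ satisfies $g^{\phi_m}\to0$ in measure on bounded sets. By \eqref{eq:dom} and Lemma \ref{lem:seminorm}(a), $[g^{\phi_m}]_\rho\to0$ for each $\rho<1$. Given $\rho$, fix $\phi=\phi_m$ such that
\[
|\phi(0,z_0)-v|<\varepsilon,\qquad[g^\phi]_\rho<\varepsilon .
\]

{\bf Constructing the costs.} At the nodes, choose numbers $L_j(z)$ within $h^2$ of $\phi(t_j,z)$ such that every minimization in \eqref{eq:backward} has a unique solution $\gamma_j(z)$. This is possible for three reasons: there are finitely many nodes, $\zeta\mapsto S_h(t_j,z,\zeta)$ is injective, and almost every linear functional has a unique minimizer on a compact set in finite dimensions.

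Define $c_n$ by the second line of \eqref{eq:backward} and by $L_n=hc_n(T,\cdot)$. Then $(L_j,\gamma_j)$ is the unique solution of the recursion with cost $c_n$. We have $c_n(T,\cdot)=O(h)$. For $j<n$, \eqref{eq:taylor} gives
\[
c_n=-\cA\phi-\ang{r(\gamma_j),\sD\phi}+O(\sqrt h),
\]
and $\gamma_j$ minimizes $\alpha k(\gamma)+\ang{r(\gamma),\sD\phi}$ up to $O(\sqrt h)$. Along nodes converging to $(t,z)$, all limit points of $\gamma_j$ therefore lie in $\Gamma_\alpha(t,z,\sD\phi(t,z))$. Thus Lemma \ref{lem:seminorm}(b) applies to $g_n=|c_n-c|$ and $g=g^\phi$. For large $n$, both the supremum in \eqref{eq:negl} and $|L_0(z_0)-v|$ are less than $\varepsilon$. A diagonal choice with $\varepsilon\downarrow0$ and $\rho\uparrow1$ proves (a).

(b) Each coupling of the innovations has density $1+r\xi\eta$ with respect to $\lambda_1\otimes\lambda_2$, where $r\in[-1,1]$ is its correlation. With expectations under $\lambda_1\otimes\lambda_2$, put
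\[
\sA_hf=\E f(S_h),\qquad\sD_hf=h^{-1}\E[\xi\eta f(S_h)].
\]
Then $\int f(S_h)\,d\gamma=\sA_hf+h\,r(\gamma)\sD_hf$ exactly. Hence $\gamma_j\in\Gamma_\alpha(\sD_hL_{j+1})$ and
\[
L_j\le\sA_hL_{j+1}+h\big[\uH(\sD_hL_{j+1})+c_n\big].
\]
Let $\phi$ be a mollification of $\uV_\alpha$. The function $g=(\cA\phi+\uH(\sD\phi)+c)^+$ is bounded and upper semicontinuous. By \eqref{eq:taylor} and \eqref{eq:almost}, the difference $w_j=L_j-\phi(t_j,\cdot)$ satisfies
\[
w_j\le\sA_hw_{j+1}+h\rho_\delta|\sD_hw_{j+1}|+h\big[2\delta\omega+g+|c_n-c|+O(\sqrt h)\big].
\]
The first two terms are the conditional mean of $w_{j+1}$ under the correlation $\rho_\delta\,\mathrm{sign}(\sD_hw_{j+1})$. Iterate along this plan, and use $w_n=hc_n(T,\cdot)$, \eqref{eq:negl} and Lemma \ref{lem:seminorm}(b). We obtain
\[
\limsup_nL_0(z_0)\le\phi(0,z_0)+2\delta\omega T+[g]_{\rho_\delta}.
\]
As the mollification is removed, the last term vanishes by Lemma \ref{lem:seminorm}(a). Letting $\delta\downarrow0$ gives $\limsup_nL_0(z_0)\le\uV_\alpha(0,z_0)$. For the lower bound, let $\phi$ be a mollification of $\lV_\alpha$, and apply the same argument to $\phi(t_j,\cdot)-L_j$ with $g=(\cA\phi+\lH(\sD\phi)+c)^-$.
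\end{proof}

\end{document}
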